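# On the Value of Frugality: A Cube-Root Law for Ordering Cues on Complete Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic strategies such as take-the-best compare two objects by the first cue that tells them apart. Accurate cue orders are hard to find, and the known greedy algorithm can miss the optimum by a factor proportional to the number of cues. We study the task for which these strategies were proposed, in which all pairs from a ranked set of objects are compared. If some strategy looks up $F$ cues on average and infers a fraction $\eta$ of the pairs incorrectly, we find in polynomial time a strategy whose error is larger by at most $O((F\eta)^{1/3})$. This bound is independent of the number of cues and allows any dependence among them. Its exponents are optimal: unless P = NP, no efficient algorithm guarantees $O(F^a\eta^b)$ with $b>1/3$ or $b>a$. If the next cue may depend on the values already seen, the cube root becomes a square root, which is again optimal.

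## 1 Introduction

People often choose between two alternatives on the strength of a single reason. The best-known model of such choices is take-the-best (TTB), due to Gigerenzer and Goldstein (1996). Asked which of two cities is larger, it inspects binary cues in order of their validity and follows the first one on which the cities differ. Strategies of this lexicographic kind are judged by their accuracy and by their frugality, the average number of cues they look up (Gigerenzer et al., 1999). They are easy to use once the cue order is known. Critics and proponents alike have asked whether the effort has merely been moved into finding that order (Juslin and Persson, 2002; Todd and Dieckmann, 2005).

Schmitt and Martignon (2005, 2006) made this question precise. They proved that, for an arbitrary list of pairs, the least number of incorrect inferences cannot be efficiently approximated within any constant factor unless P = NP. They also gave a greedy algorithm whose performance ratio is of the order of $n$, the number of cues. Its guarantee says nothing once the best order errs on a fraction $1/n$ of the pairs. It also deteriorates with every cue that is added, even a useless one.

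Two features of the original task play no part in their analysis. The cities are ranked by population and *all* pairs are compared. Moreover, the strategies of interest are *frugal*. We show that these features together remove the dependence on $n$.

Suppose that on a complete ranking some strategy has frugality $F$ and a rate $\eta$ of incorrect inferences. We give a polynomial-time algorithm whose error exceeds that of this strategy by at most

$$O\big((F\eta)^{1/3}\big).$$

Nothing is assumed about the cues or about where the errors lie, and the algorithm need not know $F$ or $\eta$ (Theorem 3). Neither TTB nor the greedy algorithm has a guarantee of this kind (Corollary 5). Given a bound on $F$ and an attainable accuracy, a sample of size logarithmic in $n$ suffices (Corollary 6).

We also prove a matching lower bound (Theorem 2). Thus, if P ≠ NP, an excess error of $O(F^a\eta^b)$ with $a\ge0$ and $b>0$ can be guaranteed in polynomial time exactly when $b\le\min\{a,1/3\}$. For conditional strategies, whose next cue may depend on the values already seen, the condition is $b\le\min\{a,1/2\}$ (Theorem 7).

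We know of no earlier polynomial-time guarantee of this kind for unrestricted cues and rankings. Trying all short strategies gives excess error $\varepsilon$, but takes time $n^{O(F/\varepsilon)}$. Kalai (2007) learns trees closely related to conditional strategies, assuming that the expected criterion increases along the leaves. Ge et al. (2024) learn linear models from noisy comparisons under conditions on both the noise and the distribution. Learning from a number of examples logarithmic in $n$ goes back to Littlestone (1988). For decision lists with binary labels it is a well-known problem (Klivans and Servedio, 2006), which we do not address, since ranks carry more information than labels.

## 2 Lexicographic Strategies on Rankings

A *ranking* is a sequence of $m$ objects, listed by increasing criterion value. Each object has a profile of cue values in $\{0,1\}^n$, and different objects may have the same profile. A *strategy* $\sigma$ is a sequence of distinct cues, not necessarily all of them. Given two objects, it looks up its cues in turn until one discriminates, and infers that the object with value 1 is the larger. If none discriminates, the pair is left *open*.

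Draw two objects independently and uniformly. Let $\eta(\sigma)$ be the probability of an incorrect inference, $\omega(\sigma)$ the probability that the pair is open, and $F(\sigma)$ the expected number of cues looked up. Open pairs are decided by guessing, so the error is

$$\operatorname{err}(\sigma)=\eta(\sigma)+\omega(\sigma)/2 .$$

We study the following problem.

> MINIMUM ERROR LEXICOGRAPHIC RANKING
> Instance: A ranking of $m$ objects with $n$ cues.
> Solution: A strategy $\pi$.
> Measure: $\operatorname{err}(\pi)$.

All permutations of the $n$ cues have the same value of $\omega$. For them, this is the problem of Schmitt and Martignon on the list of all pairs. Our guarantee carries over to their measure. Indeed, suppose that $\sigma$ leaves open only pairs with equal profiles and that $\operatorname{err}(\pi)\le\omega(\sigma)/2+\Delta$. Appending cues never increases $\eta+\omega$, so every permutation $\pi'$ that extends $\pi$ has $\eta(\pi')\le2\Delta$.

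## 3 Limits of Efficient Cue Ordering

Our reduction starts from a gap problem for monotone circuits. Such a circuit *accepts* a set $S$ of inputs if it outputs 1 when exactly these inputs are 1. The published gaps that we know of are too small for our purpose or rest on average-case conjectures (Dinur and Safra, 2004; Charikar et al., 2016; see Chlamtáč et al., 2023). We therefore prove what we need.

The proof combines local consistency (Feder and Vardi, 1998) with the root-counting argument for folded Reed–Solomon codes (Guruswami and Rudra, 2008; Guruswami et al., 2009). Short lists of local assignments and hashing were used to produce gaps by Barto and Kozik (2022) and Marx (2013), respectively.

**Lemma 1.** *For every $\delta>0$ there is a constant $c$ such that any 3-CNF formula with $\nu$ variables, $\nu$ sufficiently large, can be turned in polynomial time into a circuit with $q\ge\nu$ inputs and at most $q^c$ AND and OR gates of fan-in two, with the following properties. If the formula is satisfiable, the circuit accepts a set of size at most $q^\delta$. Otherwise every accepted set has size at least $q^{1-\delta}$.*

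*Proof.* Fix an integer $\ell\ge\max\{2,2/\delta\}$. Choose a prime $p\in[\nu^\ell,2\nu^\ell]$ and a generator $\zeta$ of $\mathbb F_p^*$. For $f\in\mathbb F_p[X]$ and $r\in\mathbb F_p$ put

$$H_r(f)=\big(f(r),f(\zeta r),\dots,f(\zeta^{\ell-1}r)\big).$$

The inputs of the circuit are the $q=p^\ell$ elements of $\mathbb F_p^\ell$.

To the Boolean variables $x_1,\dots,x_\nu$ add variables $y_{i,r}\in\mathbb F_p^\ell$ for $0\le i\le\nu$ and $r\in\mathbb F_p$. To the clauses add the constraints

$$y_{0,r}=0,\qquad y_{i,r}=y_{i-1,r}+x_iH_r(X^{i-1}).$$

Let $t=4\ell+5$. A *local assignment* gives values to at most $2t+3$ variables and violates no clause or constraint among them. A nonempty family of local assignments is *consistent* if it is closed under restriction, and each member with fewer than $2t+3$ variables extends within the family to any further variable. The circuit accepts $S$ if some consistent family has all its $y$-values in $S$.

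This condition has a monotone circuit of size $q^{O(t)}$. Start with the local assignments whose $y$-values lie in $S$. In each sweep, keep an assignment if it, its restrictions, and one extension of each required kind survived the previous sweep. After as many sweeps as there are local assignments, test whether the empty assignment has survived. The empty set is always rejected. If the full set is rejected too, we use the AND of all inputs instead. The circuit is then not constant, and constant gates can be eliminated.

A satisfying assignment determines all the $y_{i,r}$, and its restrictions form a consistent family. This family uses at most $(\nu+1)p\le p^2\le q^\delta$ values.

Now let $e=\lfloor p/(\ell\nu)\rfloor$, so that $e^\ell\ge q/p^2\ge q^{1-\delta}$ for large $\nu$. Suppose that a consistent family has its values in a set $S$ with $|S|<e^\ell$. We show that the formula is satisfiable.

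Let $W$ be the set of polynomials $f$ of degree less than $\nu$, with coefficients 0 and 1, such that $H_r(f)\in S$ for all $r$. By counting dimensions, some nonzero polynomial $G$ in $\ell$ variables, of degree less than $e$ in each, vanishes on $S$. For $f\in W$, the polynomial $G(f(X),\dots,f(\zeta^{\ell-1}X))$ has degree less than $p$ and vanishes on $\mathbb F_p$, so it is zero. Modulo the irreducible polynomial $X^{p-1}-\zeta$ we have $f(\zeta^iX)=f(X)^{p^i}$. In the resulting field, $f$ is therefore a root of $G(Y,Y^p,\dots,Y^{p^{\ell-1}})$. This polynomial is nonzero and has degree less than $q$. Hence $|W|<q$.

Call $f$ and $f+X^{i-1}$ *candidates*, for $f\in W$ and $1\le i\le\nu$. There are at most $p^{\ell+1}$ candidates. Two distinct ones agree at a random point with probability at most $\nu/p\le p^{-1/2}$. By a union bound, there is a set $R$ of at most $t$ points on which no two candidates agree throughout.

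We prove the following by induction on $i$. Let $\varphi$ be a member of the family with domain $\{y_{i,r}:r\in R\}$. Then there is an $f\in W$ of degree less than $i$ such that every member extending $\varphi$ gives $y_{i,r}$ the value $H_r(f)$, and gives $x_l$, for $l\le i$, the coefficient of $X^{l-1}$ in $f$, wherever it is defined.

For $i=0$ take $f=0$. For $i>0$, consider any extension of $\varphi$ to one such variable $w$. Extend it further to $x_i$, to all $y_{i-1,r}$ with $r\in R$, and to $y_{i-1,r'}$ if $w=y_{i,r'}$. This involves at most $2t+3$ variables. The induction hypothesis gives a polynomial $f'\in W$. By the constraints, the candidate $f=f'+x_iX^{i-1}$ agrees with $\varphi$ and gives $w$ its value. By the choice of $R$, this candidate depends on $\varphi$ alone. Finally, $\varphi$ extends to every $y_{i,r}$ with a value in $S$, so $f\in W$.

Now take $i=\nu$. Since $\varphi$ extends to the three variables of any clause, the coefficients of $f$ satisfy the formula. □

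We compose this circuit with itself, an amplification idea used by Alekhnovich et al. (2001). The main difficulty is to arrange the result as a complete ranking on which a satisfying assignment yields a strategy that is both frugal and nearly correct.

**Theorem 2.** *Let $a\ge0$ and $b>\min\{a,1/3\}$. Unless P = NP, no polynomial-time algorithm returns, for every ranking, a strategy $\pi$ such that*

$$\operatorname{err}(\pi)\le\operatorname{err}(\sigma)+O\big(F(\sigma)^a\eta(\sigma)^b\big)\quad\text{for all strategies }\sigma.$$

*Proof.* Fix a rational $\theta\in[0,1/2]$ and a small $\varepsilon>0$. Apply Lemma 1 with $\delta=\varepsilon/2$, and let $g$ be the number of gates. Choose a large constant $d$ for which $d_1=(1-\theta)d$ is an integer, and put

$$N=q^d,\qquad P=q^{d_1}=N^{1-\theta},\qquad Q=N^\theta .$$

For large $d$ and $q$, each of the fixed polynomials in $d,g,q$ that occur below is at most $N^{\varepsilon/2}$.

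An *index* is a vector $u\in\{1,\dots,q\}^d$. Its first $d_1$ coordinates are its *stage*, and the others are its *track*. The $P$ stages are ordered lexicographically.

*Nodes.* Each index $u$ has a *source* in layer 0, and a node $(j,\gamma,u)$ for every layer $j=1,\dots,d$ and gate $\gamma$. Write $\operatorname{out}(j,u)$ for the node of the output gate, or for the source if $j=0$. The predecessors of $(j,\gamma,u)$ follow the circuit. A gate $\gamma'$ feeding $\gamma$ gives the predecessor $(j,\gamma',u)$. An input $i$ feeding $\gamma$ gives $\operatorname{out}(j-1,u')$, where $u'$ is $u$ with its $j$th coordinate replaced by $i$.

*Cues.* Each node $v$ has a cue $v^+$ with default value 0 and a cue $v^-$ with default value 1. Two nodes share these cues exactly when they have the same layer $j>d_1$ and the same gate, and their indices differ only in coordinates $d_1+1,\dots,j$. An object *carries* a cue if it has the nondefault value. Thus a plus cue speaks for an object that carries it, and a minus cue speaks against it.

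*Objects.* Let $v$ have index $u$, and put $z=\operatorname{out}(d,u)$. The node $v$ has one *low* object, carrying $v^+$, $v^-$ and $z^-$. It also has *high* objects, each carrying $v^-$ and $z^+$:

1. A source has one, which carries nothing else.
2. An OR node has one, which also carries the plus cues of both predecessors.
3. An AND node has one for each predecessor, which also carries the plus cue of that predecessor.

*Ranking.* Every index has the same number $\kappa\le3dg+2$ of objects, which we number in the same way for all indices. A *group* consists of the $P$ objects with a given number and track, one per stage, and of $P$ *blanks*, which carry nothing. Within a group, high objects are ranked above the blanks and low objects below them. The earlier the stage, the farther an object is from the blanks. The $\kappa Q$ groups are ranked one after another, and the binary digits of the group number are added as cues. Hence $m=2\kappa PQ$.

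Let $e_0$ be half the probability of drawing the same object twice or two blanks of one group. Every strategy incurs the error $e_0$ on these pairs.

**Claim 1.** *If the formula is satisfiable, some strategy $\sigma$ has*

$$F(\sigma)\le N^\varepsilon P/Q,\qquad \eta(\sigma)\le\operatorname{err}(\sigma)-e_0\le N^\varepsilon/(PQ^2).$$

Let $S$ be an accepted set of size $s\le q^\delta$, so that $s^d\le N^{\varepsilon/2}$. A node with layer $j$ and index $u$ is *due* at a stage if

- it is a source, or its gate is true on $S$;
- $u$ agrees with that stage in the first $\min\{j,d_1\}$ coordinates; and
- $u_{j+1},\dots,u_d\in S$.

Nodes that share their cues are due at the same stages. The strategy $\sigma$ begins with the digit cues, the most significant first. It then goes through the stages. At each stage it goes through the due nodes by layers and, within a layer, in a topological order of the gates. For each node $v$ it appends $v^-$ and then $v^+$, unless they are already present.

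Each stage adds at most $2(dg+1)s^d$ cues. These are looked up only by pairs within one group, which have probability at most $1/Q$. The digit cues contribute at most 4 to the frugality. Since $P\ge Q$, the bound on $F(\sigma)$ follows.

The node $\operatorname{out}(d,u)$ is due at the stage of $u$. So every object carries a cue that is appended no later than its own stage. For a low object, the first cue it carries is a minus cue, because $v^-$ precedes $v^+$. For a high object it is a plus cue, because the predecessors that make a due gate true are due as well. The only possible exceptions are the high objects of the $s^d$ due sources. They belong to at most $2s^dP$ pairs within groups. Every other object is compared correctly with the blanks.

Consider two unexceptional objects of one group, with stages $y<y'$. They are compared correctly unless the second carries a cue appended at a stage no later than $y$. A cue of a layer $j\ge d_1$ is carried only by objects of the stage at which it is appended, so it cannot cause this.

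In a layer $j<d_1$, at most $gq^js^d$ nodes are ever due. The cues of each are carried by at most $\kappa q$ objects, whose indices differ from its index at most in coordinate $j+1$. Thus $y'$ and the stage at which the cue is appended have the same first $j$ coordinates. As $y$ lies between them, there are at most $q^{d_1-j}$ possibilities for $y$.

Altogether, apart from those counted in $e_0$, at most $(dg\kappa q+2)s^dP$ unordered pairs are not inferred correctly. Dividing by $m^2/2$ proves the claim.

**Claim 2.** *If the formula is unsatisfiable, every strategy $\pi$ has $\operatorname{err}(\pi)\ge e_0+N^{-\varepsilon}/Q$.*

Extend $\pi$ to a permutation. Call an index *faulty* if the permutation compares one of its objects incorrectly with the blanks of its group. Let $K=\lceil q^{1-\delta}\rceil$. It suffices to show that at least $K^d$ indices are faulty. Indeed, $\pi$ then errs on or leaves open $K^dP$ such pairs, which adds at least $K^dP/m^2\ge N^{-\varepsilon}/Q$ to its error.

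We use the polynomial argument for line percolation of Balister et al. (2018). Suppose that fewer indices are faulty. Then some nonzero real polynomial $G$, of degree less than $K$ in each of $d$ variables, vanishes on all of them. Since $K\le q$, it does not vanish on every index.

Let $\operatorname{pos}(v)$ be the position of the earlier of $v^+$ and $v^-$ in the permutation. Among all nodes $\operatorname{out}(j,u)$ with $G(u)\ne0$, choose one, $v_0$, with the least position. Its index $u$ is not faulty, and $z=\operatorname{out}(d,u)$ has $\operatorname{pos}(z)\ge\operatorname{pos}(v_0)$.

Let $v$ be any node of index $u$ with $\operatorname{pos}(v)\le\operatorname{pos}(v_0)$. Its low object is compared correctly, so $v^-$ precedes $v^+$. Each of its high objects is compared correctly, and $z^+$ does not precede $v^-$. So each of them carries the plus cue of a predecessor that comes before $v^-$.

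In particular, $v_0$ is not a source. Following predecessors from $v_0$ through its layer $j$, we find that the circuit accepts the set of inputs whose nodes $\operatorname{out}(j-1,u')$ have a smaller position than $v_0$. There are at least $K$ such inputs. By the choice of $v_0$, each has $G(u')=0$. All these $u'$ lie on the line through $u$ in direction $j$, so $G$ vanishes on that line. This contradicts $G(u)\ne0$ and proves the claim.

On a satisfiable formula, an algorithm as in the theorem would return a strategy with

$$\operatorname{err}(\pi)-e_0\le N^{-1-\theta+\varepsilon}+O\big(N^{a(1-2\theta+\varepsilon)-b(1+\theta-\varepsilon)}\big).$$

Take $\theta=0$ if $b>a$, and $\theta=1/2$ otherwise, in which case $b>1/3$. For small $\varepsilon$ and large $N$, the right-hand side is less than $N^{-\theta-\varepsilon}$. By Claim 2, computing $\operatorname{err}(\pi)$ would decide satisfiability. □

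For every $\theta$, the product of the two bounds in Claim 1 is $N^{2\varepsilon}/Q^3$, while the gap in Claim 2 is $N^{-\varepsilon}/Q$. Up to these small powers of $N$, the cube root is thus unavoidable along the whole range from $F$ near 1 to $F$ near $1/\eta$.

## 4 Cue Orders by Trimming and Cutting

The greedy algorithm is misled when a good cue seems to make many errors, on pairs that a good strategy would have decided earlier. On a ranking, the objects responsible for such errors lie near the ends of the intervals that remain to be sorted, unless the good strategy itself errs often. Our algorithm therefore keeps trimming these ends. It alternates this with cutting the intervals by cues that do little harm elsewhere.

**Theorem 3.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm that returns, for every ranking, a strategy $\pi$ such that*

$$\operatorname{err}(\pi)\le\omega(\sigma)/2+C\big(F(\sigma)\eta(\sigma)\big)^{1/3}\quad\text{for all strategies }\sigma.$$

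Let the $i$th object occupy the slot $[(i-1)/m,i/m)$, so that cues are functions on $[0,1)$ and a random pair is a uniform point of $[0,1)^2$. We write $|\cdot|$ for length and for area. Intervals are half-open, and *grid points* are the multiples of $1/m$. Replacing every object by the same number of copies does not change $\eta$, $\omega$ or $F$, so we may assume that $m$ is as large as Algorithm 1 requires.

The tolerance $T$ in Algorithm 1 is small in most rounds and occasionally large, much as in the restart schedule of Luby et al. (1993).

> **Algorithm 1** TRIM AND CUT
>
> **Input:** numbers $\Phi\ge1$ and $0<\lambda\le1$, and a ranking with $m\ge\Phi/\lambda^2$
> **Output:** a strategy $\pi$
>
> Set $\alpha=\lambda/\Phi$, $\beta=\lambda^2/\Phi$ and $\tau=0$. Let $\pi$ be empty and let $[0,1)$ be the only *live* interval. While there is a live interval and $\tau\le19\Phi$, perform the following round.
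>
> 1. *Clock.* Let $U=\sum|I|^2$, summed over the live intervals. Let $h$ be the largest number $2^i$, $i\in\mathbb Z$, that has an integer multiple in $(\tau,\tau+U]$. Set $T=\lceil\sqrt{h/U}\,\rceil$ and $R=\sqrt{\alpha\beta h}$. Increase $\tau$ by $U$.
> 2. *Trim.* From each end of each live interval $I$ remove a *margin* of length $T\alpha|I|+R$, rounded up to a multiple of $1/m$. What remains is the *core* $I^\circ$, which may be empty.
> 3. *Test.* A cue is *safe* if the pairs within a common core that it orders incorrectly have area at most $2T\beta U+\lambda^3/\Phi$. A point $p$ *disagrees* with a cue at $c$ if $p<c$ and its value is 1, or $p\ge c$ and its value is 0. A grid point $c$ inside $I^\circ$ is *sharp* if, for some safe cue, the points of $I^\circ$ that disagree with it at $c$ have length at most $R+T\beta U/|I|$. Fix one such cue as the *witness* of $c$.
> 4. *Select.* Halve each core repeatedly until all parts have length at most $\lambda$. For each part that was halved, take the last sharp point of the core at or before its midpoint and the first one after it, where they exist. Append their witnesses to $\pi$, skipping cues already present.
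> 5. *Cut.* Cut each core at all its sharp points. The pieces of length at least $\lambda$ are the new live intervals.

**Lemma 4.** *TRIM AND CUT runs in time polynomial in $n$ and $m$ and returns at most $80\Phi/\lambda^2$ cues. If $F(\sigma)\le\Phi$ and $\eta(\sigma)\le\lambda^3/\Phi$, then $\operatorname{err}(\pi)\le\omega(\sigma)/2+2402\lambda$.*

*Proof.* Every round has $\lambda^2\le U\le1$, and $U$ never increases. So the final value of $\tau$ is at most $20\Phi$, and there are at most $20\Phi/\lambda^2\le20m$ rounds. In the core of $I$, at most $2|I|/\lambda$ parts are halved, and their squared lengths sum to at most $2|I|^2$. Since $|I|\le|I|^2/\lambda$, a round selects at most

$$\min\{4/\lambda,\;4U/\lambda^2\}\tag{1}$$

witnesses. This gives the bounds on time and length. The error bound follows from three claims.

**Claim 3.** *Summed over all rounds, $\sum TU\le60\Phi$.*

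Fix an integer $s\ge1$. Every round with $T>s$ has $h>s^2U$. In each such round, mark a multiple of its $h$ that the clock passes. Two consecutive marks are both multiples of the smaller of their values of $h$. As $U$ never increases, each mark lies more than $s^2U$ beyond the previous mark, or beyond 0, where $U$ belongs to its own round. These rounds therefore have $\sum U\le20\Phi/s^2$. Summing over $s$ gives $\sum TU\le20\Phi(1+\sum_{s\ge1}s^{-2})\le60\Phi$.

**Claim 4.** *Let $U^*=\sum|I|^2$ for the live intervals at the end. Then $\operatorname{err}(\pi)\le U^*/2+2402\lambda$.*

We write off certain pairs and show that no other pair is inferred incorrectly. First write off the pairs at distance at most $\lambda$, which have area at most $2\lambda$. For the estimates in a round, we use $\beta/\lambda=\alpha$ and, for every length $x$,

$$Rx\le T\sqrt{\alpha\beta U}\,x\le\tfrac T2(\alpha x^2+\beta U).\tag{2}$$

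In each round we write off three kinds of pairs.

(a) *Pairs within a live interval $I$ that have a point outside the core.* Since $1/m\le\alpha|I|$, a margin has length at most $2T\alpha|I|+R$. There are at most $1/\lambda$ live intervals. By (2), these pairs have area at most $\sum_I4|I|(2T\alpha|I|+R)\le12T\alpha U$.

(b) *Pairs within a core that some selected witness orders incorrectly.* By (1), their area is at most $(4/\lambda)\,2T\beta U+(4U/\lambda^2)\,\lambda^3/\Phi\le12T\alpha U$.

(c) *Pairs within a halved part $V$ that have a point disagreeing with a witness at one of the two sharp points taken for $V$.* By (2), their area for one part is at most

$$4|V|\,(R+T\beta U/|I|)\le2T\alpha|V|^2+6T\beta U .$$

The sum over all halved parts is at most $16T\alpha U$.

By Claim 3, the total area written off is at most $2\lambda+40\alpha\cdot60\Phi=2402\lambda$.

Let $p<p'$ be a pair that is never written off. We show that after every round it has either been inferred correctly, or is open and lies within a live interval. Suppose the latter holds when a round begins. By (a), the pair lies within a core. By (b), no selected witness orders it incorrectly.

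If no sharp point lies in $(p,p']$, the pair lies within a piece longer than $\lambda$, which is live. Otherwise, let $V$ be the smallest part containing both points. It is longer than $\lambda$, so it was halved, and its midpoint lies in $(p,p']$. One of the two sharp points taken for $V$ then lies in $(p,p']$ as well. By (c), its witness discriminates the pair, which is therefore inferred correctly. This proves the claim.

**Claim 5.** *If $F(\sigma)\le\Phi$ and $\eta(\sigma)\le\lambda^3/\Phi$, then $U^*\le\omega(\sigma)$.*

Let $\sigma$ have $k$ cues. Rearrange the slots in the order given by $\sigma$, keeping open pairs in their true order, and let $\rho(p)$ be the new position of $p$. The objects with given values on the first $t$ cues are moved to an interval, which we call a *block of level $t$*. Let $u_t$ be the sum of the squared lengths of these blocks. Then $F(\sigma)=u_0+\dots+u_{k-1}$ and $\omega(\sigma)=u_k$.

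For $c\in[0,1]$, let $D(c)$ be the length of the symmetric difference of $\{p:p<c\}$ and $\{p:\rho(p)<c\}$. Then

$$|D(c)-D(c')|\le2|c-c'|,\qquad\int_0^1D(c)\,dc=\int_0^1|\rho(p)-p|\,dp\le\eta(\sigma).\tag{3}$$

The last inequality holds because $|\rho(p)-p|$ is at most the length of the set of points with which $p$ is compared incorrectly (compare Diaconis and Graham, 1977).

The *depth* of the algorithm is the largest $t\le k$ such that every live interval lies within a block of level $t$. It never decreases, and at depth $t$ we have $U\le u_t$. So it suffices to show that the final depth is $k$. Suppose it is smaller. Then live intervals remain, and the algorithm must have stopped with $\tau>19\Phi$.

The rounds that increase the depth add at most $F(\sigma)\le\Phi$ to $\tau$. The rounds that begin and end at depth $t$ are consecutive. Let them add $\Lambda_t$. If $\Lambda_t>0$, they pass a multiple of a power of two greater than $\Lambda_t/2$. Hence one of them has $h>\Lambda_t/2$. Fix such a round, and denote its values of $h$ and $R$ by $h_t$ and $R_t$. For each live interval $I$ of this round put

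$$A_I=\{p\in I^\circ:\rho(p)\notin I\}.$$

*Case 1: $\sum_I|I||A_I|>T\beta U$.* Each point of $A_I$ is moved across a whole margin of $I$, which has length at least $T\alpha|I|$. The integral of $D$ over the margins of this round therefore exceeds $T^2\alpha\beta U\ge\alpha\beta h_t$. Margins of different rounds are disjoint. By (3), the depths in this case satisfy $\sum\alpha\beta h_t\le\eta(\sigma)$.

*Case 2: $\sum_I|I||A_I|\le T\beta U$.* Let $j$ be cue number $t+1$ of $\sigma$. Two points of $I^\circ\setminus A_I$ are moved into the same block of level $t$. If $j$ orders them incorrectly, then so does $\sigma$. The other pairs within cores have area at most $2T\beta U$. Thus $j$ is safe.

Since the depth does not increase, $j$ splits some block of level $t$ at a grid point $c_t$ that lies inside a core $I^\circ$ and is not sharp. For $p\in I^\circ\setminus A_I$, the cue $j$ has value 1 exactly when $\rho(p)\ge c_t$. So the points of $I^\circ$ that disagree with $j$ at $c_t$ have length at most $D(c_t)+T\beta U/|I|$. As $c_t$ is not sharp, $D(c_t)>R_t$. By (3), the rectangle

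$$(c_t-R_t/4,\;c_t+R_t/4)\times(R_t/4,\;R_t/2)$$

lies under the graph of $D$. Its area is $R_t^2/8=\alpha\beta h_t/8$.

These rectangles are disjoint. To see this, let $t<t'$. The point $c_t$ is an endpoint of blocks of level $t'$, so it is not interior to any live interval at depth $t'$. The point $c_{t'}$ lies in a core, so $|c_t-c_{t'}|\ge R_{t'}$. If the vertical ranges of the two rectangles overlap, then $R_t<2R_{t'}$. In that case $(R_t+R_{t'})/4<R_{t'}$, and the horizontal ranges are disjoint. By (3), the depths in Case 2 satisfy $\sum\alpha\beta h_t\le8\eta(\sigma)$.

Since $\eta(\sigma)\le\alpha\beta\Phi$, the two cases give $\sum h_t\le9\Phi$ and hence $\sum\Lambda_t\le18\Phi$. Therefore $\tau\le19\Phi$, a contradiction. This proves the claim and the lemma. □

*Proof of Theorem 3.* Run TRIM AND CUT for all powers of two $\Phi\in[1,2n]$ and $\lambda\in[10^{-5}m^{-2},1]$, copying objects as needed. Return the result with the least error.

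Suppose that $\eta(\sigma)>0$. Then $\eta(\sigma)\ge2/m^2$, and some run has $F(\sigma)\le\Phi<2F(\sigma)$. If $\Phi\eta(\sigma)>1$, the bound is trivial. Otherwise one of the values of $\lambda$ lies between $(\Phi\eta(\sigma))^{1/3}$ and twice that number, and Lemma 4 gives the bound.

If $\eta(\sigma)=0$, take the largest $\Phi$ and the smallest $\lambda$. Then $2402\lambda<1/(2m^2)$. Both $\operatorname{err}(\pi)$ and $\omega(\sigma)/2$ are multiples of $1/(2m^2)$, so $\operatorname{err}(\pi)\le\omega(\sigma)/2$. □

We now compare the algorithm with the earlier methods. TTB sorts the cues by validity, the fraction of correct inferences among the pairs a cue discriminates. The greedy algorithm repeatedly takes the cue with the fewest incorrect inferences on the pairs still open.

**Corollary 5.** *There are arbitrarily large rankings on which the algorithm of Theorem 3 has error $O(m^{-1/3})$, while TTB and the greedy algorithm both have error at least $1/8$.*

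*Proof.* Let $m$ be a large power of two, and number the objects $0,\dots,m-1$. Use three kinds of cues.

1. The binary digits of the number, with the leading digit changed to 1 on the objects 0, 1 and 2.
2. For each object of the first quarter, a copy of the leading cue that is also 1 on that object.
3. For each object of the third quarter, a cue that is 0 on that object only.

The digits in their usual order have $F=O(1)$ and $\eta+\omega=O(1/m)$, so Theorem 3 gives the first bound.

The leading cue and its copies have validity $1-O(1/m)$. All other cues have validity at most $3/4$. Hence TTB places the first quarter above the second.

A cue of the third kind errs on fewer than $3m/4$ pairs. The second digit errs on at least $3m/4$ open pairs as long as three cues of the third kind are unused. Every other cue errs on more than $m$ pairs within the lower half, which cues of the third kind leave open. So the greedy algorithm places all but at most two objects of the third quarter below the lower half. □

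Because the strategy in Lemma 4 is short, it can be learned from few objects.

**Corollary 6.** *Let $\Phi\ge1$ and $0<\lambda\le1/10$ be given. Suppose that a ranking of any size has a strategy $\sigma$ with $F(\sigma)\le\Phi$ and $\eta(\sigma)\le\lambda^3/\Phi$. Draw $O(\Phi\lambda^{-4}\log(2n))$ objects independently and uniformly, and observe their profiles and relative order. From these, in time polynomial in $n$, $\Phi$ and $1/\lambda$, one can compute a strategy whose error on the whole ranking is at most $\operatorname{err}(\sigma)+O(\lambda)$ with probability at least $3/4$.*

*Proof.* Cut $\sigma$ after $\lceil\Phi/\lambda\rceil$ cues. By Markov's inequality, this raises $\omega$ by at most $\lambda$. Let the sample size $M$ be at least $\lceil\Phi/\lambda\rceil$. On the sample, the expected values of $F$ and $\eta$ are at most $2\Phi$ and $\lambda^3/\Phi$. With probability at least $0.9$, neither exceeds 20 times its bound. Lemma 4 then applies with parameters $40\Phi$ and $10\lambda$.

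The output and the shortened $\sigma$ are among the at most $(n+1)^{32\Phi/\lambda^2}$ strategies with at most $32\Phi/\lambda^2$ cues. For each of these, the sample error is within $1/M$ of a U-statistic with values in $[0,1]$ whose mean is the true error. This statistic deviates from its mean by more than $\lambda$ with probability at most $2\exp(-2\lfloor M/2\rfloor\lambda^2)$ (Hoeffding, 1963). A union bound completes the proof. □

## 5 Conditional Cue Orders

In a fixed order, a cue chosen to cut one interval acts on all the others too. We now show that this is what makes the law a cube root.

A *conditional strategy* is a binary tree whose inner nodes are labeled with cues (compare Booth et al., 2010). A comparison starts at the root. If the cue there discriminates, it decides. Otherwise the comparison moves to the child given by the common value. At a leaf the pair is open. The quantities $\eta$, $\omega$, $F$ and $\operatorname{err}$ are defined as before.

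**Theorem 7.** *A polynomial-time algorithm returns, for every ranking, a conditional strategy $\pi$ such that*

$$\operatorname{err}(\pi)\le\omega(\sigma)/2+12\sqrt{F(\sigma)\eta(\sigma)}\quad\text{for all conditional strategies }\sigma.$$

*Unless P = NP, no polynomial-time algorithm that returns conditional strategies guarantees $\operatorname{err}(\sigma)+O(F(\sigma)^a\eta(\sigma)^b)$ with $a\ge0$ and $b>\min\{a,1/2\}$, even if $\sigma$ ranges only over fixed orders.*

*Proof.* A *plan* for an interval $I$ with grid endpoints is either a leaf, of cost $|I|^2/2$, or a cue together with plans for two disjoint subintervals $I_0$ and $I_1$. These have grid endpoints, may be empty, and $I_0$ lies to the left of $I_1$. A point of $I$ is *lost* unless it lies in $I_0$ and has value 0, or lies in $I_1$ and has value 1. The cost of the plan is $2|I|$ times the length of the lost set, plus the costs of the two subplans.

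A step with $I_0=I$ or $I_1=I$ is useless. So dynamic programming over intervals finds a cheapest plan for $[0,1)$ in polynomial time. Its cues form a conditional strategy. At each node, a pair within $I$ with no lost point is either inferred correctly or passes to a child within $I_0$ or $I_1$. Hence the error is at most the cost.

It remains to build a cheap plan from $\sigma$. Define $\rho$ and $D$ as in Claim 5, ordering the leaves with the 0-branch first. Then (3) holds, and $D$ is linear between neighboring grid points. The objects that reach a node $v$ are moved to an interval $J_v$. The sum of $|J_v|^2$ is $F(\sigma)$ over the inner nodes and $\omega(\sigma)$ over the leaves.

Fix $\alpha>0$. Starting from $[0,1)$ at the root, we assign an interval $I\subseteq J_v$ to every node $v$. Let $v$ have children $v_0$ and $v_1$. Call a grid point $c$ *quiet* if $D(c)\le\alpha|I|$. Let $I_i$ run from the first to the last quiet point in the closure of $I\cap J_{v_i}$, and let it be empty if there is none.

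A lost point of $I_i$ is moved across one of its two quiet endpoints. So the lost points of $I_0\cup I_1$ have length at most $4\alpha|I|$, and they cost at most $8\alpha|J_v|^2$. Every slot of $I\setminus(I_0\cup I_1)$ has an endpoint that is not quiet, so $D$ averages at least $\alpha|I|/2$ on it. Such a slot costs at most $4/\alpha$ times the integral of $D$ over it, and no slot is discarded twice. The total cost is therefore at most

$$\omega(\sigma)/2+8\alpha F(\sigma)+4\eta(\sigma)/\alpha .$$

Take $\alpha=\sqrt{\eta(\sigma)/F(\sigma)}$, or let $\alpha\to0$ if $\eta(\sigma)=0$.

For the lower bound, use the construction of Theorem 2 with $\theta=0$, but form a single group without digit cues. It consists of all low objects, then $N$ blanks, then all high objects, with earlier stages farther from the blanks. Every comparison with a blank follows the path of the blank profile, which is a fixed sequence of cues. So the proof of Claim 2 applies to conditional strategies. In Claim 1, the count of pairs grows by a factor of at most $\kappa+1$, plus at most $\kappa^2N$ pairs of equal stage. We obtain $F\le N^{1+\varepsilon}$ and $\eta\le\operatorname{err}-e_0\le N^{-1+\varepsilon}$ for satisfiable formulas, against a gap of $N^{-\varepsilon}$. This excludes $b>a$.

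Now enlarge this ranking by a factor $\lceil\sqrt N\rceil$, adding new objects at the top that carry no old cue. Add a cue that is 1 exactly on the new objects, and cues for the binary digits of their rank among the new objects, which are 0 on the old objects. Let $\sigma$ look up the added cues first. Pairs of distinct objects that include a new one are inferred correctly after $O(1)$ lookups on average. Pairs of old objects now have probability between $1/(4N)$ and $1/N$. With $e_0$ computed for the enlarged ranking, we get $F=O(N^\varepsilon)$ and $\eta\le\operatorname{err}-e_0\le N^{-2+\varepsilon}$, against a gap of $N^{-1-\varepsilon}/4$. This excludes $b>1/2$. □

## 6 Conclusions

Frugality is usually valued because it makes a strategy cheap to apply. On complete rankings it also makes an accurate strategy easier to find. If a strategy of frugality $F$ errs on much less than a fraction $1/F$ of the pairs, a nearly as accurate one can be computed efficiently, however many misleading cues surround it. If P ≠ NP, the exponents of the loss are now determined: it is the cube root of $F\eta$ for fixed cue orders and the square root for conditional ones.

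These are worst-case statements. They are informative only when $F\eta$ is small, and the constant in Theorem 3 is too large to say anything about data sets like the German cities task. Whether a simple trimming rule does well on such data, and whether people use anything like it when they learn cue orders, are questions for experiment.

## References

Alekhnovich, M., Buss, S., Moran, S., and Pitassi, T. (2001). Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66.

Balister, P., Bollobás, B., Lee, J., and Narayanan, B. (2018). Line percolation. *Random Structures & Algorithms*, 52.

Barto, L. and Kozik, M. (2022). Combinatorial gap theorem and reductions between promise CSPs. In *SODA*.

Booth, R., Chevaleyre, Y., Lang, J., Mengin, J., and Sombattheera, C. (2010). Learning conditionally lexicographic preference relations. In *ECAI*.

Charikar, M., Naamad, Y., and Wirth, A. (2016). On approximating target set selection. In *APPROX*.

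Chlamtáč, E., Makarychev, Y., and Vakilian, A. (2023). Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213.

Diaconis, P. and Graham, R. L. (1977). Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 39.

Dinur, I. and Safra, S. (2004). On the hardness of approximating label-cover. *Information Processing Letters*, 89.

Feder, T. and Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing*, 28.

Ge, L., Juba, B., and Vorobeychik, Y. (2024). Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612.

Gigerenzer, G. and Goldstein, D. G. (1996). Reasoning the fast and frugal way: Models of bounded rationality. *Psychological Review*, 103.

Gigerenzer, G., Todd, P. M., and the ABC Research Group (1999). *Simple Heuristics That Make Us Smart*. Oxford University Press.

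Guruswami, V. and Rudra, A. (2008). Explicit codes achieving list decoding capacity. *IEEE Transactions on Information Theory*, 54.

Guruswami, V., Umans, C., and Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Juslin, P. and Persson, M. (2002). PROBabilities from EXemplars (PROBEX). *Cognitive Science*, 26.

Kalai, A. T. (2007). Learning nested halfspaces and uphill decision trees. In *COLT*.

Klivans, A. R. and Servedio, R. A. (2006). Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*, 2.

Luby, M., Sinclair, A., and Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47.

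Marx, D. (2013). Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79.

Schmitt, M. and Martignon, L. (2005). On the accuracy of bounded rationality: How far from optimal is fast and frugal? In *Advances in Neural Information Processing Systems 18*.

Schmitt, M. and Martignon, L. (2006). On the complexity of learning lexicographic strategies. *Journal of Machine Learning Research*, 7.

Todd, P. M. and Dieckmann, A. (2005). Heuristics for ordering cue search in decision making. In *Advances in Neural Information Processing Systems 17*.
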